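\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{co}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\topr}{\stackrel{p}{\to}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{A short proof of universal robustification}
\end{center}

\begin{abstract}
Passeggeri and Reid showed that a quantile of block estimates remains asymptotically normal when a growing number of observations is replaced arbitrarily. We give short proofs of both forms of their theorem. For the geometric quantile in a Hilbert space, one deterministic inequality and a variance computation replace the nets, the exponential bounds and the preliminary rate results, and the restriction on the dimension disappears. For the component-wise quantile, one limit formula gives the theorem and its converse. The original hypotheses need some corrections, and we show by examples that these cannot be omitted.
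\\\\
\textbf{Keywords:} geometric quantile, adversarial contamination, asymptotic normality, Bahadur representation
\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we give a short proof of the robustness theorem of \citet{PR}, referred to below as PR. The theorem concerns the Quantile-of-Estimators (QoE) procedure, which splits the sample into $k$ blocks, evaluates a given estimator on each block, and reports a quantile of the $k$ values. It says that the outcome is asymptotically normal, with a limit that does not change when an adversary rewrites a growing number of observations. The theorem has two forms. One is for the component-wise quantile in $\R^d$ (Theorem 3.9 of PR). The other is for the geometric quantile in a separable Hilbert space (Theorem 3.30 of PR), and is derived there from an almost sure Bahadur representation (Theorem 3.29 of PR). We treat all three statements.

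Most of the work in PR goes into the geometric form, where the method is that of \citet{Chaudhuri} and \citet{ChCh}. The data are projected onto subspaces of controlled dimension, and the quantile is shown to be almost surely bounded. A fine net and Bernstein's inequality then give a rate of convergence, and a second pass over the net gives the linear representation.

Our proof has none of these stages. It rests on the following inequality for the spatial sign $s(b)=b/\|b\|$, valid for all $b$, all $\delta>0$ and all $\|e\|\le1$:
\begin{equation}\label{key}
\big\|s(b+\delta e)-s(b)-\xi P(b)e\big\|\le 27\xi^2,\qquad \xi=\frac{\delta}{\|b\|+\delta}.
\end{equation}
Here $P(b)$ is the projection onto the orthogonal complement of $b$. The quantities $\xi P(b)$ and $\xi^2$ are bounded by one and do not depend on $e$. Two sample averages therefore control the estimating equation on a whole ball, in any dimension. Monotonicity places the quantile in that ball, and a variance computation finishes the proof of asymptotic normality. Using Bernstein's inequality instead of the variance gives the almost sure representation.

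Several earlier works are close to this argument. Localization by convexity is standard, see \citet{HP}. Pointwise Taylor bounds for the norm are used for the spatial median in $\R^d$ by \citet{MNO}. The closest work is \citet{Romon}, where such bounds give weak Bahadur--Kiefer representations and asymptotic normality in a Hilbert space, without projections, for an uncontaminated sample from a fixed law. Dimension-free deviation bounds for the geometric median are in \citet{MS23}. What we add is the bounded form (\ref{key}) of the expansion and the deterministic Lemma \ref{lem-main} that follows from it. This one lemma localizes and linearizes the quantile, and it covers triangular arrays, ties, contamination and almost sure rates. The idea of viewing contamination as a change of the quantile parameter is taken from Lemma 3.25 of PR, and we prove what we need of it.

For the component-wise form the gain is more modest. Like PR, we turn an event about a quantile into an event about a count. This device is classical \citep[Section 2.3.3]{Serfling}, and we claim no new idea there. We reduce the argument to one formula, which needs neither Hoeffding's inequality nor a nonsingular covariance matrix, and which also gives the converse. Related limit theorems are in \citet{MS17}, for the median of uncontaminated estimators, and in \citet{Tu}, for a variant of the median-of-means with $o(\sqrt k)$ corrupted blocks.

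Read literally, the three statements of PR are false, because their proofs use somewhat more than their hypotheses provide. We prove them under the conditions that those proofs use. For both limit theorems we also give a necessary and sufficient condition for the conclusion.

Section \ref{Sec-Quantiles} contains the deterministic facts. The theorems are stated in Section \ref{Sec-QoE}, and the corrections are justified in Section \ref{SubSec-examples}. The proofs are in the Appendix. They use no result of PR and no earlier limit theorem for quantiles.

\section{Quantiles}\label{Sec-Quantiles}

For real numbers with order statistics $x_{(1)}\le\dots\le x_{(k)}$ and $\alpha\in(0,1)$, the $\alpha$-quantile is $q_\alpha=\frac12(x_{(\lceil k\alpha\rceil)}+x_{(\lfloor k\alpha+1\rfloor)})$. Hence
\begin{equation}\label{count}
\#\{j:x_j\le x\}>k\alpha\quad\Longrightarrow\quad q_\alpha\le x\quad\Longrightarrow\quad\#\{j:x_j\le x\}\ge k\alpha.
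\end{equation}
In $\R^d$ the component-wise quantile applies $q_{\alpha_i}$ to the $i$-th coordinate. Inequalities between vectors are read coordinate by coordinate.

Now let $\X$ be a real separable Hilbert space. Put $s(b)=b/\|b\|$, $s(0)=0$ and $P(b)=I-s(b)\otimes s(b)$. By a \emph{sign} of $b$ we mean a subgradient of the norm at $b$. This is $s(b)$ if $b\ne0$, and any vector of norm at most one if $b=0$. A geometric $u$-quantile of $x_1,\dots,x_k\in\X$ is a minimizer of the convex function
\[
z\mapsto\frac1k\sum_{j=1}^k\|z-x_j\|-\langle u,z\rangle.
\]
Thus $z$ is a $u$-quantile if and only if $u$ is an average of signs of $z-x_1,\dots,z-x_k$. Since subgradients of a convex function are monotone, such a $z$ satisfies
\begin{equation}\label{monotone}
\langle\Psi(y)-u,\,y-z\rangle\ge0\quad\text{for all }y\in\X,\qquad\text{where }\Psi(y):=\frac1k\sum_{j=1}^ks(y-x_j).
\end{equation}

\begin{lem}\label{lem-shift}
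Let $z$ be a $u$-quantile of $\tilde x_1,\dots,\tilde x_k$, where $\tilde x_j\neq x_j$ for at most $l$ indices. Then $z$ is a $U$-quantile of $x_1,\dots,x_k$ for some $U$ with $\|U-u\|\le2l/k$.
\end{lem}

The next lemma is the main step. In it, and below, operators carry the operator norm.

\begin{lem}\label{lem-main}
Let $z$ be a $U$-quantile of $x_1,\dots,x_k$. Let $r\in\X$ and $\delta,\lambda>0$, and let $J\ge\lambda I$ be a bounded self-adjoint operator. Put
\[
\xi_j=\frac{\delta}{\|r-x_j\|+\delta},\qquad
\Delta=\bigg\|\frac1k\sum_{j=1}^k\xi_jP(r-x_j)-\delta J\bigg\|+\frac{27}k\sum_{j=1}^k\xi_j^2.
\]
\textnormal{(i)} If $\|\Psi(r)-U\|+\Delta<\lambda\delta$, then $\|z-r\|\le\delta$.
\\\textnormal{(ii)} If $\|z-r\|\le\delta$, then $\|z-r+J^{-1}(\Psi(r)-U)\|\le\Delta/\lambda$.
\end{lem}

\section{Robustness of the QoE estimator}\label{Sec-QoE}

From $n$ i.i.d.\ observations form $k=k_n$ disjoint blocks of size $m=m_n$, where $k\to\infty$ and $m\to\infty$. Let $Z_m$ be an estimator of $\theta_0\in\X$, and let $Z_m^{(j)}$ be its value on block $j$. The following assumption on the clean data is in force throughout.

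\begin{ass}\label{A}
There are numbers $a_m\to\infty$ and a random variable $Y$ such that $a_m(Z_m-\theta_0)\tod Y$ as $m\to\infty$.
\end{ass}

The variables $W_n^{(j)}=a_m(Z_m^{(j)}-\theta_0)$, $j=1,\dots,k$, are then independent copies of a variable $W_n$, and $W_n\tod Y$. An adversary replaces at most $l=l_n$ observations. Both their positions and their new values may depend on the whole sample. This produces variables $\tilde W_n^{(j)}$, which differ from $W_n^{(j)}$ for at most $l$ indices. The QoE estimator $T_n$ is a measurably chosen quantile of the contaminated block estimates. By equivariance,
\[
Q_n:=a_m(T_n-\theta_0)\quad\text{is a quantile of }\tilde W_n^{(1)},\dots,\tilde W_n^{(k)}.
\]

\subsection{Component-wise quantile}\label{SubSec-component}

Let $\X=\R^d$ and $\alpha\in(0,1)^d$. Write $F_i$ and $F_{n,i}$ for the distribution functions of $Y_i$ and $W_{n,i}$, and put $r_i=F_i^{-1}(\alpha_i)$. Let $V$ be the covariance matrix of $(\mathbf 1_{\{Y_i\le r_i\}})_{i\le d}$.

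\begin{thm}\label{thm-component}
Suppose that each $Y_i$ has a density $f_i$ which is continuous and positive at $r_i$. Let $\Sigma_\alpha$ have entries $V_{ij}/(f_i(r_i)f_j(r_j))$, and let $b_n/\sqrt k\to1$.
\\\textnormal{(i)} If $l=o(k)$, then $Q_n\topr r$.
\\\textnormal{(ii)} If $l=o(\sqrt k)$, then $\sqrt k(Q_n-r)\tod N(0,\Sigma_\alpha)$ if and only if
\begin{equation}\label{local}
\sqrt k\,(F_{n,i}-F_i)(r_i+y/b_n)\to0\qquad\text{for all }y\in\R\text{ and }i=1,\dots,d.
\end{equation}
\end{thm}

Theorem 3.9 of PR is the case $k=\lfloor cn^\beta\rfloor$, $m=\lfloor n/(cn^\beta)\rfloor$, $b_n=\sqrt{c\lfloor n^\beta\rfloor}$ and $l=O(n^\gamma)$. The two conditions on $l$ follow from $\beta>\gamma$ and $\beta>2\gamma$. Let $B_i$ be the set of $\beta\in(0,1)$ for which (\ref{local}) holds in coordinate $i$. The number $\beta_i^*$ of PR is $\sup B_i$. Their statement asks for $\beta<\max_i\beta_i^*$, whereas their proof uses $\beta\in\bigcap_iB_i$. By part (ii), the latter is exactly the condition under which their conclusion holds.

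The universality of the procedure follows, with no assumption on the speed of convergence.

\begin{co}\label{co-universal}
Suppose that each $Y_i$ has a density which is continuous and positive at $0$, and take $\alpha_i=F_i(0)$ and $m=\lfloor n/k\rfloor$. There are sequences $k\to\infty$ with $k=o(n)$ that satisfy (\ref{local}). For each of them and every $l=o(\sqrt k)$,
\[
\sqrt k\,a_m(T_n-\theta_0)\tod N(0,\Sigma_\alpha).
\]
If $a_m=\sqrt m$, the factor $\sqrt k\,a_m$ may be replaced by $\sqrt n$.
\end{co}

\begin{exmp}[Berry--Esseen rate]
Suppose that $\sup_x|F_{n,i}(x)-F_i(x)|=O(m^{-1/2})$ for all $i$, as for a sample mean with finite third moments. With $m=\lfloor n/k\rfloor$, condition (\ref{local}) holds when $k=o(\sqrt n)$. Any $l=o(n^{1/4})$ is therefore tolerated, by choosing $k$ with $l^2=o(k)$ and $k=o(\sqrt n)$.
\end{exmp}

\subsection{Geometric quantile}\label{SubSec-geo}

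Let $\X$ be a separable Hilbert space and $\|u\|<1$. PR first apply the orthogonal projection $\Pi_n$ onto the span $\mathcal Z_n$ of the first $d_n$ vectors of an orthonormal basis. We allow any $d_n\to\infty$, and also $\mathcal Z_n=\X$, which includes their case of fixed dimension. In this subsection $W_n^{(j)}$, $\tilde W_n^{(j)}$ and $\theta_0$ stand for their projections, and $Q_n$ is a $\Pi_nu$-quantile of the $\tilde W_n^{(j)}$.

The projection plays no part in the proofs. We still have $W_n\tod Y$, because $x_n\to x$ implies $\Pi_nx_n\to x$. Moreover, a minimizer over $\mathcal Z_n$ is a minimizer over $\X$, because projecting $z$ does not increase the objective.

By Lemma \ref{lem-shift}, $Q_n$ is a $U_n$-quantile of the clean variables $W_n^{(j)}$, where $\|U_n-\Pi_nu\|\le2l/k$. Given deterministic centres $r_n\in\mathcal Z_n$, put
\[
v_n=\E\,s(r_n-W_n),\qquad \Psi_n(z)=\frac1k\sum_{j=1}^ks(z-W_n^{(j)}),
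\]
so that $r_n$ is a $v_n$-quantile of the law of $W_n$. We use the convention $1/0=\infty$.

\begin{thm}\label{thm-geo}
Suppose that $\sqrt k\,\|r_n-r\|\to0$ for some $r\in\X$, that the variables $\|r_n-W_n\|^{-1}$ are uniformly integrable for large $n$, and that $J=\E[P(r-Y)/\|r-Y\|]$ is invertible. Let $\Lambda$ be the covariance operator of $s(r-Y)$. If $\sqrt k(U_n-v_n)\topr0$, then
\begin{equation}\label{clt}
\sqrt k(Q_n-r)\tod N(0,J^{-1}\Lambda J^{-1}).
\end{equation}
Without the condition on $U_n-v_n$, (\ref{clt}) holds if and only if $\sqrt k(\Psi_n(r_n)-U_n)\tod N(0,\Lambda)$.
\end{thm}

\begin{thm}\label{thm-Bahadur}
Suppose that $(r_n)$ is bounded, that $\limsup_n\E\|r_n-W_n\|^{-2}<\infty$, and that $Y$ is not concentrated on a line. Put $J_n=\E[P(r_n-W_n)/\|r_n-W_n\|]$. Let $0<\delta_n\to0$ satisfy $\sum_n\exp(-Ak_n\delta_n^2)<\infty$ for some $A>0$. If $\|U_n-v_n\|=O(\delta_n)$ almost surely, then
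\[
Q_n-r_n=-\frac1k\sum_{j=1}^kJ_n^{-1}\big(s(r_n-W_n^{(j)})-U_n\big)+O(\delta_n^2)\qquad\text{almost surely.}
\]
\end{thm}

In PR, $l=o(k)$, $r$ is the $u$-quantile of $Y$, and $r_n$ is chosen so that $v_n=\E U_n$. We have defined $U_n$ and $J_n$ by the roles they have in the proofs of PR. We likewise read their Assumption 3.26 in the form used there, namely
\begin{equation}\label{moment}
\limsup_{n\to\infty}\ \sup_{z\in\mathcal Z_n,\,\|z\|\le C}\E\|z-W_n\|^{-2}<\infty\qquad\text{for every }C>0.
\end{equation}
The printed assumption omits the uniformity in $n$, and has $\|z\|>C$ where its model, Assumption (B) of \citet{ChCh}, has $\|z\|\le C$.

\begin{co}[Theorems 3.29 and 3.30 of PR]\label{co-PR}
Assume (\ref{moment}), $l=o(k)$ and $v_n=\E U_n$.
\\\textnormal{(i)} If $\sqrt k\,\|r_n-r\|\to0$ and $\sqrt k(U_n-\E U_n)\topr0$, then (\ref{clt}) holds.
\\\textnormal{(ii)} Let $\delta_n=k^{-\rho}\sqrt{\log k}$ with $\rho\in(0,1/2]$. If $\sum_n\exp(-Ak_n\delta_n^2)<\infty$ for some $A$, and $\|U_n-\E U_n\|=O(\delta_n)$ almost surely, then the representation of Theorem \ref{thm-Bahadur} holds with remainder $O(k^{-2\rho}\log k)$.
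\end{co}

\begin{rem}
We have $\|U_n-\E U_n\|\le4l/k$. The conditions on $U_n$ therefore hold for every adversary if $l=o(\sqrt k)$ in (i), and if $l=O(k^{1-\rho}\sqrt{\log k})$ in (ii). The series converges for large $A$ if $k\ge n^\varepsilon$ for some $\varepsilon>0$. PR use both conditions in (ii) implicitly, when they show that their events $E_n$ eventually occur. Their restriction $d_n\asymp k^{1-2\rho}$ and their assumption that the Hessians converge are not needed.
\end{rem}

\subsection{Necessity of the corrections}\label{SubSec-examples}

The examples in this subsection are not used in the proofs. In each of them the observations are standard Gaussian, $\theta_0=0$, $a_m=\sqrt m$, and the quantile is the median. We write $N$ for $\sqrt m$ times the block mean, and specify the estimator by giving $W_n$ as a function of $N$ and $m$.

\begin{exmp}[The range of $\beta$]
Take $l=0$. If $W_n=(N,N+m^{-1/2})$, then $B_1=(0,1)$ and $B_2=(0,1/2)$. By Theorem \ref{thm-component}, the normal limit fails for $1/2\le\beta<1=\max_i\beta_i^*$.

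Replacing the maximum by a minimum is not enough. Let $W_n=N+m^{-1/4}s(N)\mathbf 1_{\{|N|>1/m\}}$ in $\R$. Its distribution function equals $\Phi$ on $[-1/m,1/m]$, so $B_1\supset(2/3,1)$ and $\beta_1^*=1$. It is constant on $[1/m,m^{-1/4}]$, so $1/2\notin B_1$.
\end{exmp}

\begin{exmp}[The conditions on $U_n$]
In $\R^3$ take $W_n=N$, $k=\lfloor\sqrt n\rfloor$ and $l=\lfloor k^{15/16}\rfloor$. Fix a unit vector $e$, and let $z_n=\pm k^{-1/8}e$ with the sign chosen by a fair coin. The adversary sets $\tilde W_n^{(j)}=z_n$ for $j\le l$. By symmetry $\E U_n=0$ and $r_n=r=0$, so the printed hypotheses of PR hold, as does (\ref{moment}).

Since $\|\sum_{j>l}s(z_n-W_n^{(j)})\|=O_p(k^{7/8})=o_p(l)$, we have $Q_n=z_n$ and $U_n=\Psi_n(z_n)$ with probability tending to one. Hence (\ref{clt}) fails. Differentiating the power series
\[
\E\|z-N\|=\sqrt{2/\pi}\,\big(2+\|z\|^2/3-\|z\|^4/60+\cdots\big)
\]
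gives $J^{-1}\E\,s(z-N)=(1-\|z\|^2/10+\cdots)z$. The remainder in the linear representation thus has norm $(1/10+o_p(1))k^{-3/8}$, which is not $O(k^{-1}\log k)$.
\end{exmp}

\begin{exmp}[Uniformity in (\ref{moment})]
In $\R^3$ take $l=0$ and $k=\lfloor\sqrt n\rfloor$. Let $W_n=N/m$ if $\|N\|\le1/\log m$, and $W_n=N$ otherwise. Each $W_n$ is symmetric and has a bounded density. Let $D$ be the set of blocks in the first case, whose size is of order $k/(\log m)^3$. For all unit vectors $e$, monotonicity of $s$ gives
\[
k\langle\Psi_n(2e/m),e\rangle\ge\frac{|D|}3-\Big\|\sum_{j\notin D}s(W_n^{(j)})\Big\|=\frac{|D|}3-O_p(\sqrt k).
\]
By (\ref{monotone}), $\|Q_n\|\le2/m$ with probability tending to one, and (\ref{clt}) fails.
\end{exmp}

\begin{exmp}[Growth of $k$]
In $\R^3$ take $W_n=N$, $l=0$ and consecutive blocks. For fixed $k\ge3$, the remainder has norm larger than one with a positive probability that does not depend on $m$. By the Hewitt--Savage law this happens almost surely for infinitely many $m$. If $k_n$ stays long enough at each value, it happens almost surely for infinitely many $n$. An almost sure representation therefore requires some growth condition on $k_n$.
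\end{exmp}

\section{Appendix}

Besides textbook facts on weak convergence, we use two results on the mean $\bar\zeta$ of $k$ independent copies of a bounded random variable $\zeta$ in a separable Hilbert space. The first is the central limit theorem, $\sqrt k(\bar\zeta-\E\zeta)\tod N(0,\operatorname{Cov}\zeta)$; see \citet[Chapter 10]{LT}. It extends at once to arrays:
\begin{equation}\label{array}
\text{if the $\zeta_n$ are uniformly bounded and $\zeta_n\tod\zeta$, then }\sqrt k(\bar\zeta_n-\E\zeta_n)\tod N(0,\operatorname{Cov}\zeta).
\end{equation}
Indeed, by Skorokhod's theorem we may assume that $\zeta_n\to\zeta$ almost surely. For $k$ independent copies of the pair $(\zeta_n,\zeta)$, the two centred and normalized sums differ in mean square by at most $\E\|\zeta_n-\zeta\|^2\to0$.

The second is Bernstein's inequality, which is needed only for the almost sure representation. If $\|\zeta-\E\zeta\|\le B$ and $\E\|\zeta-\E\zeta\|^2\le\sigma^2$, then Theorem 3.4 of \citet{Pinelis} implies
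\begin{equation}\label{Bernstein}
\Prob(\|\bar\zeta-\E\zeta\|\ge t)\le2\exp\Big(-\frac{kt^2}{2\sigma^2+2Bt}\Big),\qquad t>0.
\end{equation}

\section*{Proofs of Section \ref{Sec-Quantiles}}

\begin{proof}[Proof of Lemma \ref{lem-shift}]
Write $u$ as an average of signs of the vectors $z-\tilde x_j$. We may take all signs of zero vectors equal, which makes the choice unique and measurable. For each altered index replace the sign by $s(z-x_j)$, and call the new average $U$. Each replacement moves the average by at most $2/k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-main}]
We first prove (\ref{key}), with any sign of $b+\delta e$ in place of $s(b+\delta e)$. If $\|b\|\le2\delta$, the left side is at most $3$ and $\xi\ge1/3$, so the inequality holds. Otherwise rescale $b$ and $\delta$ so that $\|b\|=1$ and $\delta<1/2$. With $s$ and $P$ evaluated at $b+te$,
\[
\frac{ds}{dt}=\frac{Pe}{\|b+te\|},\qquad \frac{d^2s}{dt^2}=-\frac{2\langle s,e\rangle Pe+\|Pe\|^2s}{\|b+te\|^2}.
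\]
The second derivative has norm at most $12$ on $[0,\delta]$, so $\|s(b+\delta e)-s(b)-\delta P(b)e\|\le6\delta^2$. Since $0\le\delta-\xi\le\delta^2$ and $\delta\le3\xi/2$, the left side of (\ref{key}) is at most $7\delta^2\le27\xi^2$.

Now average (\ref{key}) over $b=r-x_j$. For $\|e\|\le1$ and any average $w$ of signs of the vectors $r+\delta e-x_j$, we obtain
\begin{equation}\label{linear}
\|w-\Psi(r)-\delta Je\|\le\Delta.
\end{equation}
If $\|z-r\|>\delta$, take $e=s(z-r)$. Then (\ref{monotone}) and (\ref{linear}) give
\[
0\ge\langle\Psi(r+\delta e)-U,e\rangle\ge\lambda\delta-\|\Psi(r)-U\|-\Delta,
\]
which proves (i). For (ii), take $e=(z-r)/\delta$ and $w=U$ in (\ref{linear}), and apply $J^{-1}$.
\end{proof}

\section*{Proofs of Section \ref{SubSec-component}}

\begin{proof}[Proof of Theorem \ref{thm-component}]
Let $\hat F_i$ be the empirical distribution function of the clean values $W_{n,i}^{(1)},\dots,W_{n,i}^{(k)}$. Contamination changes each count by at most $l$, so (\ref{count}) gives
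\begin{equation}\label{sandwich}
\hat F_i(x)>\alpha_i+l/k\quad\Longrightarrow\quad Q_{n,i}\le x\quad\Longrightarrow\quad\hat F_i(x)\ge\alpha_i-l/k.
\end{equation}
For fixed $x$, Chebyshev's inequality gives $\hat F_i(x)\topr F_i(x)$, and $F_i(x)-\alpha_i$ has the sign of $x-r_i$. This proves (i).

For (ii), fix $y\in\R^d$, put $x_n=r+y/b_n$, and define the vectors
\[
G_n=\sqrt k\,\big(F_{n,i}(x_{n,i})-\hat F_i(x_{n,i})\big)_{i\le d},\qquad
\mu_n=\sqrt k\,\big(F_{n,i}(x_{n,i})-\alpha_i\big)_{i\le d}.
\]
Since $W_n-x_n\tod Y-r$ and $\Prob(Y_i=r_i)=0$, we may apply (\ref{array}) to $(\mathbf 1_{\{W_{n,i}\le x_{n,i}\}})_{i\le d}$. It gives $G_n\tod N(0,V)$. The distribution function $\Gamma$ of this limit is Lipschitz, because each $V_{ii}>0$, so the distribution functions of $G_n$ converge to it uniformly. By (\ref{sandwich}), the event $\{Q_n\le x_n\}$ lies between the two events $\{G_n\le\mu_n\pm(l+1)/\sqrt k\}$. Hence
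\begin{equation}\label{formula}
\Prob\big(b_n(Q_n-r)\le y\big)=\Gamma(\mu_n)+o(1).
\end{equation}
As $F_i'(r_i)=f_i(r_i)$, condition (\ref{local}) says precisely that $\mu_{n,i}\to f_i(r_i)y_i$ for all $i$ and $y$. In that case (\ref{formula}) converges to the distribution function of $N(0,\Sigma_\alpha)$ at $y$. For the converse, apply (\ref{formula}) to a single coordinate. There $\Gamma$ is strictly increasing, so the normal limit forces $\mu_{n,i}\to f_i(r_i)y_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co-universal}]
Here $\alpha_i\in(0,1)$ and $r=0$. Since the $F_i$ are continuous,
\[
\varepsilon_n:=n^{-1/2}+\sup_{p\ge\lfloor\sqrt n\rfloor}\ \max_{i\le d}\ \sup_x\big|\Prob\big(a_p(Z_{p,i}-\theta_{0,i})\le x\big)-F_i(x)\big|\to0.
\]
For $k=\lfloor1/\varepsilon_n\rfloor$ we have $m\ge\lfloor\sqrt n\rfloor$ and $\sqrt k\,\varepsilon_n\to0$, so (\ref{local}) holds. The rest follows from Theorem \ref{thm-component} and $km/n\to1$.
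\end{proof}

\section*{Proofs of Section \ref{SubSec-geo}}

Both theorems come from Lemma \ref{lem-main}, applied to the points $W_n^{(j)}$ with centre $r_n$, $z=Q_n$ and $U=U_n$. Write $\xi$, $s$ and $P$ for the quantities in (\ref{key}) at $b=r_n-W_n$. Regard $\eta=(\xi,\ \xi\,s\otimes s,\ \xi^2)$ as an element of the Hilbert space $\R\oplus\mathcal H\oplus\R$, where $\mathcal H$ is the space of Hilbert--Schmidt operators. Since $\xi P=\xi I-\xi\,s\otimes s$ and the Hilbert--Schmidt norm dominates the operator norm,
\begin{equation}\label{Delta}
\Delta\le\|\E[\xi P]-\delta J\|+27\,\E\xi^2+29\,\|\bar\eta-\E\eta\|,\qquad \|\eta\|^2\le3\xi^2\le3.
\end{equation}
This holds for any choice of $\delta$ and $J$ in the lemma.

\begin{proof}[Proof of Theorem \ref{thm-geo}]
To compute expectations we may assume that $W_n\to Y$ almost surely. By Fatou's lemma $\E\|r-Y\|^{-1}<\infty$, so $Y\ne r$ almost surely. The operator $J$ is self-adjoint, nonnegative and invertible, so $J\ge\lambda I$ for some $\lambda>0$.

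Fix $L>0$ and take $\delta=L/\sqrt k$. Almost surely $\xi P/\delta\to P(r-Y)/\|r-Y\|$ and $\xi^2/\delta\to0$. Both are bounded in norm by $\|r_n-W_n\|^{-1}$. By uniform integrability, the first two terms in (\ref{Delta}) are $o(\delta)$. Moreover $\E\|\bar\eta-\E\eta\|^2\le3\E\xi^2/k=o(1/k)$. Hence $\sqrt k\,\Delta\topr0$.

Put $H_n=\sqrt k(Q_n-r_n)$ and $S_n=\sqrt k(\Psi_n(r_n)-U_n)$. For every $\varepsilon>0$, parts (ii) and (i) of Lemma \ref{lem-main} give
\[
\limsup_n\Prob(\|H_n+J^{-1}S_n\|>\varepsilon)\le\limsup_n\Prob(\|H_n\|>L)\le\limsup_n\Prob(\|S_n\|>\lambda L/2).
\]
Letting $L\to\infty$, we see that $H_n+J^{-1}S_n\topr0$ as soon as $H_n$ or $S_n$ is bounded in probability. Since $\sqrt k(r_n-r)\to0$, this proves the equivalence. If $\sqrt k(U_n-v_n)\topr0$, then $S_n\tod N(0,\Lambda)$ by (\ref{array}) with $\zeta_n=s(r_n-W_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-Bahadur}]
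We first bound $J_n$ from below; for a fixed law compare Proposition 2.1 of \citet{CCZ}. Take three non-collinear points $y_1,y_2,y_3$ in the support of $Y$. Collinearity is a closed condition, so for some $\varepsilon>0$ no line passes within $2\varepsilon$ of all three. By the portmanteau theorem there is $p>0$ such that $\Prob(\|W_n-y_i\|<\varepsilon)\ge p$ for $i=1,2,3$ and large $n$. Let $K=\sup_n\|r_n\|+\max_i\|y_i\|+\varepsilon$. For every unit vector $h$,
\begin{equation}\label{coercive}
\langle J_nh,h\rangle=\E\,\frac{\operatorname{dist}(W_n,\,r_n+\R h)^2}{\|r_n-W_n\|^3}\ge\frac{p\varepsilon^2}{K^3}=:\lambda.
\end{equation}

Let $\E\|r_n-W_n\|^{-2}\le M$ for large $n$. Use (\ref{Delta}) with $J=J_n$ and $\delta=L\delta_n$, where $L$ is a positive integer. Both $\xi^2$ and $|\xi-\delta/\|b\||$ are at most $\delta^2/\|b\|^2$, so the first two terms in (\ref{Delta}) sum to at most $28M\delta^2$. By (\ref{Bernstein}), for large $n$,
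\[
\Prob(\|\bar\eta-\E\eta\|\ge\delta^2)\le2e^{-k\delta^2/(6M+8)},\qquad
\Prob(\|\Psi_n(r_n)-v_n\|\ge\delta)\le2e^{-k\delta^2/6}.
\]
Both bounds are summable in $n$ when $L^2\ge A(6M+8)$. By the Borel--Cantelli lemma and the hypothesis on $U_n$, outside a single null set we have $\|\Psi_n(r_n)-U_n\|=O(\delta_n)$, and $\Delta=O(\delta_n^2)$ for every such $L$. For each outcome outside this set, choose such an $L$ with $\|\Psi_n(r_n)-U_n\|\le\lambda L\delta_n/2$ for large $n$. Then both parts of Lemma \ref{lem-main} apply for large $n$, and the remainder has norm at most $\Delta/\lambda=O(\delta_n^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co-PR}]
We check the hypotheses of the two theorems. If $\|r_n\|\to\infty$ along a subsequence, tightness of $W_n$ gives $\|v_n-s(r_n)\|\to0$ along it. This contradicts $\|v_n\|\le\|u\|+2l/k$. So $(r_n)$ is bounded, and (\ref{moment}) gives the bound on $\E\|r_n-W_n\|^{-2}$ and with it the uniform integrability.

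By (\ref{moment}) at the points $\Pi_nz$ and Fatou's lemma, $z\mapsto\E\|z-Y\|^{-2}$ is bounded on bounded sets. Its integral over a line segment carrying positive mass of $Y$ would be infinite, so $Y$ is not concentrated on a line. Finally, (\ref{coercive}) with $Y$ and $r$ in place of $W_n$ and $r_n$ shows that $J$ is invertible.
\end{proof}

\end{document}
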